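# RESOLVENT SOLVES AND LOWER BOUNDS FOR RAYLEIGH QUOTIENT TYPE ITERATIONS IN SCHUR FORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a vector Lagrangian with $k$ constraints, the Schur form of Nguyen's generalized Rayleigh quotient iteration spends $k+1$ resolvent solves on a step of order two. We determine the best worst-case order that any number $s$ of solves can give, in high dimension, to a deterministic algorithm without access to transposed derivatives. It is $p_s$, where $p_0=\dots=p_k=1$ and $p_{s+1}=p_s+p_{s-k}$. The lower bound allows free evaluations and unlimited memory. If solves are made only at feasible points, it holds already for quadratic Lagrangians with linear constraints. An iteration with one solve per step attains the bound near any nondegenerate solution with invertible resolvent. For constrained optimization the answer is different. For deterministic algorithms with a bounded number of evaluations, again in high dimension, the best order is one with $k$ solves and $2m$ with $k+m$ solves, for $1\le m\le k$.

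**Key words.** Rayleigh quotient, Lagrange multiplier, Schur complement, order of convergence, oracle complexity.

**AMS subject classifications.** 65H10, 65K10, 65Y20, 68Q17

## 1. Introduction.

Let $L:E_{in}\oplus E_L\to E_{out}$ and $C:E_{in}\to E_L$ be maps between Euclidean spaces, where $E_{in}$ and $E_{out}$ have dimension $n$ and $E_L$ has dimension $k\ge1$. Following Nguyen [9], we call $L$ a vector Lagrangian and look for a solution $(v,\mu)$ of

$$L(x,\lambda)=0,\qquad C(x)=0. \tag{1.1}$$

A point $x$ with $C(x)=0$ is *feasible*. At such a point, the Schur form of the generalized Rayleigh quotient iteration (RQI) of [9, Theorem 6.2] computes

$$L_x\zeta=-L_\lambda,\qquad L_x\xi=L,\qquad \theta=(J_C\zeta)^{-1}J_C\xi,\qquad \eta=-\xi+\zeta\theta, \tag{1.2}$$

and retracts $x+\eta$ to the constraint manifold. The operator $L_x$ plays the role of $A-\lambda I$ in the eigenvector problem. We call one application of the resolvent $L_x^{-1}$ to one vector a *solve*.

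Since $\zeta$ has $k$ columns, (1.2) takes $k+1$ solves to reach order two. The Rayleigh–Chebyshev step of [9], designed for order three, takes $k+2$. Remark 6.3 of [9] points out that the cost grows with the codimension, and reports that a natural shortcut converges only linearly. We ask how much of this cost is necessary, and what is the most that $s$ solves can achieve.

Three lines of earlier work bear on the question.

- **Secant methods.** In $k$ variables, the secant method has R-order at least $\tau_k$, the positive root of $t^{k+1}=t^k+1$, if its steps are uniformly linearly independent [10]. Griewank, Schlenkrich and Walther [7] obtain this order without independence, for a method using transposed Jacobian products. One can apply these methods after eliminating $x$ from (1.1), but each function value then requires solving a nonlinear system. Chan [5] treats coupled systems of this kind with a given approximate solver.
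- **Bounds on the order.** Such bounds are known for scalar equations [3], for cycles of function and Jacobian queries [4], and for second-order convex minimization [1]. They count values and whole derivatives, so they do not see the number of right-hand sides in (1.2).
- **Linear systems.** Lower bounds on matrix-vector products are given in [8] and, for randomized algorithms, by Dereziński, Epperly and Meyer [6]. A linear instance of (1.1) is solved exactly by (1.2), so linear instances give no bound once $s>k$.

Our answer is expressed by the sequence

$$p_0=\dots=p_k=1,\qquad p_{s+1}=p_s+p_{s-k}\quad(s\ge k). \tag{1.3}$$

Induction gives $\tau_k^{s-k}\le p_s\le\tau_k^s$. For an initial error $O(\epsilon)$ we prove the following.

- In high dimension, every deterministic algorithm with $s$ solves and no access to transposed derivatives has worst-case error at least $(c\epsilon)^{p_s}$ (Theorem 5.1). The hard problems are well conditioned and have bounded second derivatives. In particular, orders two and three cannot be exceeded with $k+1$ and $k+2$ solves.
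- If the algorithm solves only at feasible points, as RQI and Rayleigh–Chebyshev do, the hard Lagrangian is a quadratic polynomial. Extra smoothness therefore does not help such algorithms.
- Near a nondegenerate solution with $L_x$ invertible, a feasible iteration has error at most $(K\epsilon)^{p_s}$ for all $s$ (Theorem 4.1). The best order per solve in this model is thus $\tau_k$, against $2^{1/(k+1)}$ for (1.2).
- For constrained optimization, $k+m$ solves give order $2m$. This is optimal for $1\le m\le k$, in high dimension, among deterministic algorithms with a bounded number of evaluations (Theorem 6.1). Under these restrictions, neither symmetry nor transposes can raise the order per solve above $1+(1+o(1))(\log k)/k$ as $k\to\infty$.

The lower bounds use the resisting oracle method of Nemirovsky and Yudin [8]. The fact that an unknown orthogonal factor makes one-sided products useless is also known, see [6]. What we add is a way of answering solves which tracks $k$ singular values of the part of $\zeta$ that the algorithm has not seen. Our iteration fits secant pairs by weighted least squares, a device found in [2].

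## 2. The case of one constraint.

We first explain informally where (1.3) comes from. For $k=1$, the equation $L=0$ defines a curve $x(\lambda)$ with tangent $\zeta$, and we want its intersection with $C=0$. From an iterate with error $\epsilon_j$, one solve gives a point $y_j=x_j-\xi_j$ within $O(\epsilon_j^2)$ of the curve. The chord through $y_{j-1}$ and $y_j$ typically approximates $\zeta$ to within $O(\epsilon_{j-1})$. Using it in (1.2) suggests $\epsilon_{j+1}\approx\epsilon_j\epsilon_{j-1}$, hence Fibonacci exponents.

For a smooth scalar equation, interpolation through more points pushes the order towards two. Here the points $y_j$ miss the curve by as much as the curvature term one hopes to recover. An algorithm could spend solves on refining old points or computing derivatives of the curve, or it could mix these tasks in one right-hand side. The lower bound has to cover all such choices.

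## 3. Algorithms and test Lagrangians.

Norms are Euclidean or operator norms, and $B$ is the closed unit ball of $\mathbb R^n$. We write $P_W$ and $P_W^\perp$ for the orthogonal projections onto a subspace $W$ and its complement, and $J_F^{(l)}$ for the $l$-th derivative of $F$.

Let $H$ consist of the first $k$ columns of the $n\times n$ identity. Our lower bounds use the explicit Lagrangians

$$L(x,\lambda)=F(x)-H\lambda,\qquad C(x)=H^Tx. \tag{3.1}$$

For $0<\epsilon\le1/4$, a smooth $F:\mathbb R^n\to\mathbb R^n$ is an *$\epsilon$-test map* if, for some orthogonal $Q$ with $QH=H$,

$$\|F(0)\|\le\epsilon,\qquad \|J_F(x)-Q\|\le\tfrac1{10},\qquad \|J_F^{(2)}(x)\|\le1\qquad(x\in B). \tag{3.2}$$

The map $x\mapsto x-(I-HH^T)Q^TF(x)$ is a contraction of the feasible part of $B$ with constant $1/10$. So (3.1) has a unique solution with $v\in B$. It satisfies $\|v\|\le10\epsilon/9$ and $\|\mu\|\le3\epsilon$. With $\zeta(x)=J_F(x)^{-1}H$, we have on $B$

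$$\|J_F(x)^{-1}\|\le\tfrac{10}9,\qquad \|\zeta(x)-H\|\le\tfrac19,\qquad \|J_F(x)^{-1}-J_F(x')^{-1}\|\le2\|x-x'\|. \tag{3.3}$$

An *algorithm* is a deterministic procedure that knows $H$ and $\epsilon$ and learns about $F$ through two kinds of adaptive queries.

- An *evaluation* submits $x,\eta_1,\dots,\eta_l$, with $l\ge0$, and receives $J_F^{(l)}(x)[\eta_1,\dots,\eta_l]$.
- A *solve* submits $z\in B$ and $b\in\mathbb R^n$, and receives $J_F(z)^{-1}b$.

It finishes by submitting an output $\hat x$. Its other computations and its memory are unrestricted. It is *feasible* if $H^Tz=0$ in every solve. The Schur forms of RQI and Rayleigh–Chebyshev, with Rayleigh quotient $H^TF(x)$, are feasible algorithms.

## 4. Schur form iteration with one solve per step.

We return to a general system (1.1). Algorithm 4.1 computes $\zeta$ once and then maintains an approximation $Z_j$ from the solves for $\xi$. Put $\rho_j=\|L(x_j,\lambda_j)\|$ and $\epsilon_j=\|x_j-v\|+\|\lambda_j-\mu\|$. Inside the loop, $L$, $L_x$ and $J_C$ are evaluated at $(x_j,\lambda_j)$.

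**Algorithm 4.1** Schur form iteration with an updated $\zeta$.

> Take a feasible $x_0$ and a multiplier $\lambda_0$; stop if $\rho_0=0$
> Solve $L_x(x_0,\lambda_0)Z_0=-L_\lambda(x_0,\lambda_0)$ and set $G_0\leftarrow\rho_0^{-2}I_k$
> **for** $j=0,1,\dots$ **while** $\rho_j\neq0$ **do**
> $\quad$ Solve $L_x\xi_j=L$ and set $y_j\leftarrow x_j-\xi_j$
> $\quad$ **if** $j\ge1$ **then**
> $\qquad u_j\leftarrow(\lambda_j-\lambda_{j-1})/(j\rho_{j-1}^2),\quad d_j\leftarrow(y_j-y_{j-1})/(j\rho_{j-1}^2)$
> $\qquad G_j\leftarrow G_{j-1}+u_ju_j^T,\quad Z_j\leftarrow Z_{j-1}+(d_j-Z_{j-1}u_j)u_j^TG_j^{-1}$
> $\quad$ **end if**
> $\quad \theta_j\leftarrow(J_CZ_j)^{-1}J_C\xi_j,\quad \eta_j\leftarrow-\xi_j+Z_j\theta_j$
> $\quad x_{j+1}\leftarrow r(x_j,\eta_j),\quad \lambda_{j+1}\leftarrow\lambda_j+\theta_j$
> **end for**

**Theorem 4.1.** *Let $(v,\mu)$ solve (1.1). Assume:*

- *$L$ and $C$ are of class $C^2$ near the solution.*
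- *$L_x$ and the Jacobian of the system (1.1) are invertible at $(v,\mu)$.*
- *The retraction satisfies $r(x,\eta)=x+\eta+O(\|\eta\|^2)$ uniformly near $v$.*

*Then there is $K$ such that, for all sufficiently small $\epsilon$ and all feasible starts with $\epsilon_0\le\epsilon$, Algorithm 4.1 is well defined. Its $j$-th iterate costs $k+j$ solves and satisfies*

$$\epsilon_j\le(K\epsilon)^{p_{k+j}}.$$

No independence of the steps is assumed. For test maps, with start $(0,0)$ and $r(x,\eta)=x+\eta$, the constants in the proof depend only on $k$, by (3.2) and (3.3).

*Proof.* All implied constants are independent of $j$. Let $\zeta_*=-L_x^{-1}L_\lambda$ at the solution. By assumption the Schur complement $J_C(v)\zeta_*$ is invertible. At feasible points near the solution, $\rho_j$ and $\epsilon_j$ are comparable. Expanding $L(v,\mu)=0$ about $(x_j,\lambda_j)$ gives

$$y_j=v+\zeta_*(\lambda_j-\mu)+O(\rho_j^2). \tag{4.1}$$

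Suppose inductively that the iterates up to $j$ lie near the solution and that $0<\rho_j\le\dots\le\rho_0$. Put $D_i=Z_i-\zeta_*$ and $\nu_i=d_i-\zeta_*u_i$. Then $D_0=O(\rho_0)$, and $\nu_i=O(1/i)$ by (4.1). The update is equivalent to $D_iG_i=D_{i-1}G_{i-1}+\nu_iu_i^T$. With

$$U_j=[\rho_0^{-1}I_k,u_1,\dots,u_j],\qquad X_j=[\rho_0^{-1}D_0,\nu_1,\dots,\nu_j],$$

we obtain $G_j=U_jU_j^T$ and $D_jG_j=X_jU_j^T$. Since $\sum i^{-2}<\infty$,

$$\|D_jG_j^{1/2}\|\le\|X_j\|=O(1). \tag{4.2}$$

In particular $D_j=O(\rho_0)$. Thus $J_CZ_j$ has a bounded inverse, and $\theta_j,\eta_j=O(\rho_j)$. By (4.1),

$$x_j+\eta_j-v=\zeta_*(\lambda_{j+1}-\mu)+D_j\theta_j+O(\rho_j^2).$$

The image of the left side under $J_C(x_j)$ is $O(\rho_j^2)$, because $\eta_j$ is tangent and $x_j,v$ are feasible. This bounds $\lambda_{j+1}-\mu$, and then $x_{j+1}-v$:

$$\epsilon_{j+1}=O(\|D_j\theta_j\|+\rho_j^2). \tag{4.3}$$

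The right side is $O(\rho_0\rho_j)$, which closes the induction for small $\epsilon$.

For the rate, we have $\theta_j=(j+1)\rho_j^2u_{j+1}$ and $\det G_{j+1}=(1+\|G_j^{-1/2}u_{j+1}\|^2)\det G_j$. So (4.2) and (4.3) give

$$\rho_{j+1}\le K_1(j+1)\rho_j^2\,(\det G_{j+1}/\det G_j)^{1/2}.$$

Set $\rho_i=\rho_0$ for $-k\le i<0$, and multiply these inequalities over the steps $0,\dots,j$:

$$\rho_{j+1}\le K_1^{j+1}(j+1)!\;\rho_0\,(\det G_{j+1})^{1/2}\prod_{i=-k}^{j}\rho_i .$$

The columns of $U_{j+1}$ have norms $O(1/\rho_i)$, for $i=-k,\dots,j$, and these bounds increase with $i$. By the Cauchy–Binet formula and Hadamard's inequality, $\det G_{j+1}=O(2^j)\prod_{i=j-k+1}^j\rho_i^{-2}$. Hence

$$\rho_{j+1}\le K_2^{j+1}(j+1)!\;\rho_0\prod_{i=-k}^{j-k}\rho_i . \tag{4.4}$$

With $K_3=2K_2(k+1)$, we claim that

$$\rho_i\le\frac{(K_3\rho_0)^{p_{k+i}}}{2K_2(k+i+1)}\qquad(i\ge-k).$$

This is clear for $i\le0$. Substitute it in (4.4) and use $1+p_0+\dots+p_j=p_{k+j+1}$. We get $\rho_{j+1}\le2^{-j-1}K_3^{-1}(K_3\rho_0)^{p_{k+j+1}}$. Since $2^{j+1}(k+1)\ge k+j+2$, the claim follows, and with it the theorem. □

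## 5. Lower bound for explicit Lagrangians.

**Theorem 5.1.** *For each $k\ge1$ there is $c\in(0,1)$ with the following property. Let $0<\epsilon\le1/4$. Let an algorithm in the sense of section 3 make at most $s$ solves and submit at most $N$ vectors in all, in dimension $n\ge2N+(k+1)(s+2)$. Then for some $\epsilon$-test map its output satisfies*

$$\|\hat x-v\|\ge(c\epsilon)^{p_s}.$$

*If the algorithm is feasible, this map can be chosen polynomial of degree at most two.*

The constant depends on neither $s$ nor $N$. The number of evaluations may grow with $1/\epsilon$ at any rate, as long as the dimension allows it.

We will modify $F$ while the algorithm runs. We maintain subspaces $\operatorname{Im}H\subset W\subset V$ such that:

- $W$ contains all vectors submitted in earlier queries and all answers to earlier solves.
- $F$ is *carried by* $V$, meaning that $F(x)-x$ lies in $V$ and depends only on $P_Vx$.

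Any test map agreeing with $F$ on $W$ would have produced the same answers. For a solve, this is because $J_F(z)w=b$ with $z,w\in W$ is a statement about $F|_W$. The second property survives enlarging $V$. It implies that $v\in V$ and that $J_F(x)^{-1}$ preserves $V$.

Write $\zeta=\zeta(v)$ and

$$e=\operatorname{dist}(v,W),\qquad a=P_W^\perp v/e,\qquad \Pi=P^\perp_{W+\mathbb Rv}. \tag{5.1}$$

Let $\alpha_1\ge\dots\ge\alpha_k$ be the singular values of $\Pi\zeta$. We will use interlacing: after one more direction is projected out, the $l$-th singular value is at least the former $(l+1)$-st.

**Lemma 5.2.** *Let $F$ be carried by $V$. Let $g:\mathbb R^n\to\mathbb R^m$ be smooth and depend only on $P_Vx$. Let $Y$ have $m$ orthonormal columns orthogonal to $V$. Define*

$$\tilde F=F-Yg\qquad\text{or, if }F=\nabla f,\qquad \tilde F=\nabla\big(f-\langle Y^Tx,g\rangle+\tfrac12\|g\|^2\big). \tag{5.2}$$

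*In both cases $\tilde F$ is carried by $V+\operatorname{Im}Y$. If $F,\tilde F$ are test maps and $v+Yg(v)\in B$, then*

$$\tilde v=v+Yg(v),\qquad \tilde\zeta=\zeta+YJ_g(v)\zeta. \tag{5.3}$$

*If $g=0$ on $W$, then $\tilde F=F$ on $W$. If also $J_g(z)=0$ at some $z\in W$, then $J_{\tilde F}(z)=J_F(z)$ on $V$.*

*Proof.* The second map in (5.2) equals $F-Yg-J_g^T(Y^Tx-g)$. So both maps are carried by $V+\operatorname{Im}Y$, and both satisfy

$$\tilde F(x+Yg(x))=F(x)\qquad(x\in V).$$

The remaining assertions follow from this identity, its derivative, and $H^TY=0$. □

We call this operation *attaching* $g$. In each use below $\|g(v)\|\le\|v\|$, so the condition $v+Yg(v)\in B$ holds.

*Proof of Theorem 5.1.* We use the first form of (5.2). Let $\gamma_j=2^{-j}\gamma_0$, where $\gamma_0$ is a small absolute constant.

*Start.* Take $F(x)=x-\epsilon a_0$, with $a_0$ a unit vector orthogonal to $\operatorname{Im}H$, and attach $\gamma_0H^Tx$. For $W=\operatorname{Im}H$ we get $e=\epsilon$, all $\alpha_l=\gamma_0$, and $\dim V=2k+1$.

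*Submitted vectors.* Before answering a query, we absorb its vectors into $W$ one at a time. Given $y\notin W$, enlarge $V$ to contain $y$ and choose a unit vector $y'\perp V$. Let $R$ be the reflection that exchanges $y'$ with the unit vector along $P_W^\perp y$. It fixes $W$ pointwise. Replace $F,W,V$ by $F\circ R$, $W+\mathbb Ry$, $V+\mathbb Ry'$.

The bounds (3.2) persist with $QR$ in place of $Q$, while $v$ and $\zeta$ become $Rv$ and $R\zeta$. We have $R(W+\mathbb Ry)=W+\mathbb Ry'$, and $y'$ is orthogonal to $W$, $v$ and $\operatorname{Im}\zeta$. So $e$ and all $\alpha_l$ are unchanged. An evaluation is then answered from the current $F$.

*A solve, first modification.* Consider solve number $j+1$, with $z,b$ already absorbed. Put $\gamma=\gamma_j$ and $d=\|v-z\|$, so that $e\le d\le2$. Choose a unit vector $h\in\mathbb R^k$ with $\|\Pi\zeta h\|=\alpha_1$, and consider

$$F_t(x)=F(x)+t\langle a,x\rangle Hh,\qquad t\in\{0,\gamma\}.$$

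Both maps agree with $F$ on $W$. Both have the solution $v$, since only the multiplier changes. The new $\zeta$ is $\zeta_t=\zeta(I+t\,ha^T\zeta)^{-1}$, so the singular values of $\Pi\zeta_t$ are at least $\alpha_l/2$.

Let $w_t=J_{F_t}(z)^{-1}b$ and $\delta_t=\operatorname{dist}(v,W+\mathbb Rw_t)/e$. We claim that

$$\max(\delta_0,\delta_\gamma)\ge\gamma(\alpha_1-2d)/6. \tag{5.4}$$

Since $\alpha_1\le1/9$, we may assume that both $\delta_t\le1/2$. Then $\delta_t$ is the sine of the angle between $a$ and the nonzero vector $P_W^\perp w_t$. Thus $\kappa_t=\langle a,w_t\rangle\ne0$ and $\|\Pi w_t\|\le2\delta_t|\kappa_t|$. The two solutions are related by

$$w_0=w_\gamma+\gamma\kappa_\gamma\,\zeta(z)h .$$

Taking the inner product with $a$ gives $|\kappa_0|\le2|\kappa_\gamma|$. Applying $\Pi$ then gives $\gamma\|\Pi\zeta(z)h\|\le4\delta_0+2\delta_\gamma$. By (3.3), $\|\Pi\zeta(z)h\|\ge\alpha_1-2d$, which proves (5.4). Fix a value of $t$ attaining the maximum.

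*A solve, second modification.* Attach to $F_t$ the map with values in $\mathbb R\oplus\mathbb R^k$

$$g(x)=\gamma\Big(\langle a,x\rangle\,\frac{\langle v-z,\,x-z\rangle}{d},\ \ \psi(x)H^Tx\Big).$$

If $z$ is feasible, take $\psi(x)=\langle a,x\rangle$. Otherwise take $\psi(x)=e\,\chi(\|P_Vx-v\|^2/e^2)$, where $\chi$ is a fixed smooth function with $\chi(0)=1$ that vanishes on $[1/2,\infty)$. This second $\psi$ vanishes in a neighborhood of $W$. In either case

$$g|_W=0,\qquad J_g(z)=0,\qquad g(v)=(\gamma ed,0),$$

and the second block of $J_g(v)$ is $\gamma eH^T$. By Lemma 5.2, the answer to the solve is still $w_t$. We return it and put $\tilde W=W+\mathbb Rw_t$, a subspace of the old $V$.

We check that all these maps are test maps. On the support of the second $\psi$ we have $\|H^Tx\|\le e$, and the derivatives of $\psi$ of orders $0,1,2$ are $O(e),O(1),O(1/e)$. So, for either $\psi$, the two modifications change $J_F$ and $J_F^{(2)}$ on $B$ by at most an absolute constant times $\gamma_j$. They leave $F(0)$ unchanged. As $\sum\gamma_j=2\gamma_0$, a small $\gamma_0$ keeps (3.2) valid throughout. If the algorithm is feasible, every map constructed has degree at most two.

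*Effect of a solve.* By (5.3), $\tilde e^2=(e\delta_t)^2+(\gamma ed)^2$. With (5.4) this gives

$$\tilde e\ge\gamma e\max\{d,(\alpha_1-2d)/6\}\ge\gamma e\alpha_1/8. \tag{5.5}$$

For $u\in\mathbb R^k$ we bound $\operatorname{dist}(\tilde\zeta u,\tilde W+\mathbb R\tilde v)$ from below in two ways. Projection onto the old $V$ shows that it is at least $\operatorname{dist}(\zeta_tu,W+\mathbb Rv+\mathbb Rw_t)$. Projection onto the last $k$ columns of $Y$ annihilates $\tilde W$ and $\tilde v$, so the distance is also at least $\gamma e\|H^T\zeta_tu\|\ge\gamma e\|u\|/2$. Therefore

$$\tilde\alpha_l\ge\alpha_{l+1}/2\quad(l<k),\qquad \tilde\alpha_k\ge\gamma e/2. \tag{5.6}$$

*The recurrence.* Let $e_j$ be the value of $e$ after $j$ solves, and put $e_j=1$ for $j<0$. By (5.6) and the initial values, after $j$ solves we have $\alpha_1\ge2^{-k}\gamma_je_{j-k}$. So (5.5) yields

$$e_{j+1}\ge c_1^{\,j+1}e_je_{j-k},\qquad c_1=2^{-k-3}\gamma_0^2 .$$

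By induction $e_j\ge c_1^{m_j}\epsilon^{p_j}$, where

$$m_j=\sum_{i=1}^j i\,p_{j-i}\le p_j\,\tau_k^k\sum_{i\ge1}i\,\tau_k^{-i}.$$

Hence $e_j\ge(c\epsilon)^{p_j}\ge(c\epsilon)^{p_s}$ for $j\le s$, with $c$ depending only on $k$.

Finally we absorb the output into $W$. The resulting map is consistent with all answers, and $\|\hat x-v\|\ge e$. Each submitted vector adds at most two dimensions to $V$, and each solve adds $k+1$ more. The assumed $n$ therefore suffices. □

## 6. Constrained optimization.

Suppose that $L=\nabla f-J_C^T\lambda$. Then $L_x$ is symmetric, and $J_C\xi=\zeta^TL$ in (1.2). An approximation of $\zeta$ can now be used twice, to predict the multiplier before the solve and to correct the step after it. Compute $Z=Z_0$ as in Algorithm 4.1 and repeat

$$\begin{gathered}\theta'=(J_CZ)^{-1}Z^TL,\qquad L_xw=J_C^T\theta'-L,\qquad \theta''=(J_CZ)^{-1}J_Cw,\\ x\leftarrow r(x,\,w-Z\theta''),\qquad \lambda\leftarrow\lambda+\theta'-\theta''.\end{gathered} \tag{6.1}$$

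The lower bound involves the sequence

$$q_0=\dots=q_k=1,\qquad q_{s+1}=q_s+\min\{q_s,\,2q_{s-k+1}\}\quad(s\ge k). \tag{6.2}$$

It satisfies $q_{k+m}=2m$ for $1\le m\le\max\{k,2\}$.

**Theorem 6.1.**

*(a) Let $L=\nabla f-J_C^T\lambda$ satisfy the assumptions of Theorem 4.1. For fixed $m\ge1$ and a feasible start with error at most $\epsilon$, the first $m$ steps of (6.1) use $k+m$ solves and give error $O(\epsilon^{2m})$ as $\epsilon\to0$.*

*(b) For all $k,s,N$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $0<\epsilon\le1/4$. Let an algorithm in the sense of section 3, feasible or not, make at most $s$ solves and submit at most $N$ vectors. Then there is a polynomial $f$ of degree at most four such that $F=\nabla f$ is an $\epsilon$-test map with $Q=I$ and*

$$\|\hat x-v\|\ge c\,\epsilon^{q_s}.$$

The function in (b) is strongly convex on $B$. Its derivatives are symmetric, so (b) also covers algorithms that use transposed products and transposed solves. Here $c$ must depend on $N$, because projected gradient descent converges linearly without any solve.

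*Proof of (a).* Let $\zeta,\theta,\eta$ be the exact quantities (1.2) at the $j$-th iterate. Inductively $\epsilon_j=O(\epsilon)$, so $Z=\zeta+O(\epsilon)$ and $\theta'-\theta=O(\epsilon\epsilon_j)$. We have $w=\eta+\zeta(\theta'-\theta)$ and $J_C\eta=0$. Hence $\theta''=\theta'-\theta+O(\epsilon^2\epsilon_j)$, and the increments in (6.1) differ from $(\eta,\theta)$ by $O(\epsilon^2\epsilon_j)$. The exact step has error $O(\epsilon_j^2)$, by (4.3) with $Z_j=\zeta$. Thus $\epsilon_{j+1}=O(\epsilon_j^2+\epsilon^2\epsilon_j)$, which gives (a). □

*Proof of (b).* We keep the notation (5.1) and use the second form of (5.2). There will be at most $1+N+2s$ modifications. Each adds to $f$ a polynomial of degree at most four whose second and third derivatives on $B$ are $O(\gamma)$, and none changes $F(0)$. Fix $\gamma=\gamma(s,N)$ small enough to preserve (3.2) and for the estimates below. The final dimension of $V$ is bounded in terms of $k,s,N$, and this bound is $n_0$. Constants in $O(\cdot)$ are absolute, while those in $\gtrsim$ may depend on $k,s,N$.

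*Start and submitted vectors.* Take $f=\frac12\|x\|^2-\epsilon\langle a_0,x\rangle$ and attach $\gamma H^Tx$. Then $e=\epsilon$ and all $\alpha_l=\gamma$. To absorb a vector, enlarge $V$ to contain it and attach $g=\gamma P_W^\perp P_Vx$, with values in $V$. Take as the new $W$ the whole of $V$ as it was before the attachment. By (5.3), this multiplies $e$ and every $\alpha_l$ by $\gamma$.

*A solve, first modification.* Let $z,b\in W$, $d=\|v-z\|\ge e$ and $w=J_F(z)^{-1}b$. If $\alpha_1=0$, skip this modification. Otherwise set

$$A=J_F(v),\qquad S=H^T\zeta,\qquad M=\zeta S^{-1}\zeta^T .$$

The matrix $S$ is symmetric positive definite, with $\|S-I\|\le1/9$. Let $a'$ be a unit left singular vector of $\Pi\zeta$ for $\alpha_1$, with its sign chosen so that $\langle a',Ma\rangle\ge0$. Then $u=a+a'$ satisfies

$$u\perp W,\qquad \langle u,v\rangle=e,\qquad \langle a',Mu\rangle\ge\tfrac9{10}\alpha_1^2. \tag{6.3}$$

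We compare $f$ with $\bar f=f+\frac\gamma2\langle u,x\rangle^2$, whose gradient agrees with $F$ on $W$. Bars denote the quantities belonging to $\bar f$.

Since $\bar F(v)=H\mu+\gamma eu$, strong convexity gives $\bar v-v=O(\gamma e)$. In particular $e/2\le\bar e\le2e$ and $\bar d\ge d/2$, and $\beta=\gamma\langle u,\bar v\rangle$ lies between $\gamma e/2$ and $2\gamma e$. The operator $T=I+\gamma A^{-1}uu^T$ fixes $W$ pointwise and has norm at most two. We claim that

$$T\bar v=v+\beta Mu+O(e^2),\qquad T\bar\zeta=\zeta+O(e),\qquad T\bar w=w+O(d\operatorname{dist}(\bar w,W)). \tag{6.4}$$

Expanding $\bar F(\bar v)=H\bar\mu$ about $v$ gives $T\bar v=v+\zeta(\bar\mu-\mu)+O(e^2)$. Apply $H^T$ and use $H^TA^{-1}=\zeta^T$ to obtain $S(\bar\mu-\mu)=\beta\zeta^Tu+O(e^2)$. This proves the first formula. The second follows from $(J_F(\bar v)+\gamma uu^T)\bar\zeta=H$. The third follows from (3.3) and

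$$T\bar w=w+\gamma\langle u,\bar w\rangle\big(A^{-1}-J_F(z)^{-1}\big)u .$$

Let $\Delta=\operatorname{dist}(v,W+\mathbb Rw)$ and $\bar\Delta=\operatorname{dist}(\bar v,W+\mathbb R\bar w)$. The latter is attained on a coset $\kappa\bar w+W$ with $|\kappa|\operatorname{dist}(\bar w,W)\le2e$. Apply $T$ and (6.4). We find that

$$y=P_W^\perp(v+\beta Mu)$$

is within $2\bar\Delta+O(ed)$ of the span of $P_W^\perp w$. The vector $ea$ is within $\Delta$ of the same span, and $\|y\|\le2e$. The parallelogram spanned by $ea$ and $y$ therefore has area at most $e(2\bar\Delta+O(ed))+2e\Delta$. By (6.3), its area is at least $e\langle a',y\rangle\ge\frac9{10}e\beta\alpha_1^2$. Consequently

$$\max(\Delta,\bar\Delta)+ed\gtrsim e\alpha_1^2. \tag{6.5}$$

We also need to compare singular values. There is a linear form $\ell$ of norm $O(1/e)$ such that $\|\bar\Pi\bar\zeta h\|=\operatorname{dist}(\bar\zeta h-\ell(h)\bar v,W)$ for all $h\in\mathbb R^k$. Applying $T$ and then $\Pi$, we get from (6.4)

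$$2\|\bar\Pi\bar\zeta h\|\ge\big\|\Pi\zeta\big(h-\beta\,\ell(h)S^{-1}\zeta^Tu\big)\big\|-O(e)\|h\| .$$

The linear map of $h$ in the inner parentheses is $I+O(\gamma)$. The min-max principle gives

$$\alpha_l\le4\bar\alpha_l+O(e). \tag{6.6}$$

We keep $\bar f$ if $\bar\Delta\ge\Delta$, and $f$ otherwise. From now on bars refer to the function kept, which is $f$ if this modification was skipped. In all cases $\bar\Delta+ed\gtrsim e\alpha_1^2$, and (6.6) holds.

*A solve, second modification.* Attach $g(x)=\gamma\langle\bar a,x\rangle P_V(x-z)$, with values in $V$. It vanishes on $W$, and $J_g(z)=0$. We return $\bar w$ and add it to $W$. We have

$$g(\bar v)=\gamma\bar e(\bar v-z),\qquad J_g(\bar v)\bar\zeta h=\gamma\bar e\,\bar\zeta h+\gamma\langle\bar a,\bar\zeta h\rangle(\bar v-z).$$

By (5.3), $\tilde e^2=\bar\Delta^2+(\gamma\bar e\bar d)^2$. Projection onto the old $V$ gives $\tilde\alpha_l\ge\bar\alpha_{l+1}$ for $l<k$, as in section 5. Projection onto $\operatorname{Im}Y$ gives

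$$\operatorname{dist}(\tilde\zeta h,\tilde W+\mathbb R\tilde v)\ge\gamma\bar e\operatorname{dist}\big(\bar\zeta h,\mathbb R(\bar v-z)\big).$$

All singular values of $\bar\zeta$ are at least $8/9$, so interlacing gives $\tilde\alpha_l\gtrsim e$ for $l<k$. Combining these estimates with (6.5), (6.6) and $d\ge e$, we obtain

$$\tilde e\gtrsim e(e+\alpha_1^2),\qquad \tilde\alpha_l\gtrsim\alpha_{l+1}+e\quad(l<k). \tag{6.7}$$

*The recurrence.* Let $e_j$ be the value of $e$ just after solve $j$, with $e_0=\epsilon$. Absorbing vectors costs only constant factors. For $j<k$, (6.7) gives $\alpha_1\gtrsim1$ after $j$ solves, hence $e_{j+1}\gtrsim e_j$. For $j\ge k\ge2$ it gives $\alpha_1\gtrsim e_{j-k+1}$, hence

$$e_{j+1}\gtrsim e_j\,(e_j+e_{j-k+1}^2).$$

For $k=1$ the same inequality follows from $e_{j+1}\gtrsim e_j^2$. By (6.2), $e_j\gtrsim\epsilon^{q_j}\ge\epsilon^{q_s}$ for $j\le s$. Absorbing the output completes the proof. □

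## 7. Examples.

**7.1. General Lagrangians.** The table compares orders per solve. By Theorems 4.1 and 5.1, the last column is optimal in the model of section 3.

| $k$ | RQI, $2^{1/(k+1)}$ | Rayleigh–Chebyshev, $3^{1/(k+2)}$ | Algorithm 4.1, $\tau_k$ |
|---|---|---|---|
| 1 | 1.414 | 1.442 | 1.618 |
| 2 | 1.260 | 1.316 | 1.466 |
| 3 | 1.189 | 1.246 | 1.380 |
| 10 | 1.065 | 1.096 | 1.184 |

With three constraints and twelve solves, three steps of (1.2) give order 8, while the optimum is $p_{12}=26$. We charge every solve equally. The count therefore reflects the cost when each right-hand side needs its own call to a solver, and less so when a factorization is reused.

**7.2. Optimization.** For every $k$, the $k+2$ solves of a Rayleigh–Chebyshev step can give order four in constrained optimization. Under the assumptions of Theorem 6.1(b) they cannot give more.

For long runs, (6.2) gives $q_s\le\sigma_k^s$, where $\sigma_k$ is the positive root of $t^k=t^{k-1}+2$. So the best order per solve lies between $\tau_k$ and $\sigma_k$. Both numbers satisfy $k\log t=-\log(t-1)+O(1)$, and hence both equal $1+(1+o(1))(\log k)/k$. In both of our models, the worst-case number of solves needed for high accuracy can thus be reduced from that of (1.2) by a factor $(1+o(1))\log_2k$, and no further. We have not determined the exact order for optimization beyond $k+\max\{k,2\}$ solves.

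**7.3. Structured Lagrangians.** Our lower bounds are worst-case statements, and particular families can do better. For $L=P(\lambda)x$ one has $\xi=x$ [9, Remark 6.3], so with one constraint a single solve gives order two. Theorem 5.1 shows that some such structure is needed. Without it, one solve gives only order one, and the best long-run order per solve for one constraint is the golden ratio.

## REFERENCES

[1] Y. Arjevani, O. Shamir, and R. Shiff, *Oracle complexity of second-order methods for smooth convex optimization*, Math. Program., 178 (2019), pp. 327–360.

[2] M. Bierlaire, F. Crittin, and M. Thémans, *A multi-iterate method to solve systems of nonlinear equations*, European J. Oper. Res., 183 (2007), pp. 20–41.

[3] R. Brent, S. Winograd, and P. Wolfe, *Optimal iterative processes for root-finding*, Numer. Math., 20 (1973), pp. 327–341.

[4] R. A. Castro Marín, *Proof of the Cordero-Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations*, arXiv:2611.08801, 2026.

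[5] T. F. Chan, *An approximate Newton method for coupled nonlinear systems*, SIAM J. Numer. Anal., 22 (1985), pp. 904–913.

[6] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[7] A. Griewank, S. Schlenkrich, and A. Walther, *Optimal r-order of an adjoint Broyden method without the assumption of linearly independent steps*, Optim. Methods Softw., 23 (2008), pp. 215–225.

[8] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[9] D. Nguyen, *Lagrange multipliers and Rayleigh quotient iteration in constrained type equations*, arXiv:1908.00639, 2019.

[10] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.
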